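# Predictor graphs in high dimensional generalized linear models with non-Gaussian predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Graph-based penalties for generalized linear models are motivated by a property of Gaussian predictors: the coefficients vanish outside the neighborhoods of the predictors that are marginally correlated with the response. We ask what remains of this property when the predictors are only Markov to the graph. If the maximal correlation between complementary sets of predictors is at most $\alpha<1$, the coefficients decay geometrically with graph distance, with ratio $\rho=\alpha/(1+\sqrt{1-\alpha^2})$. This ratio is sharp on every graph, and it also governs the precision matrix. For a bounded number of marginally correlated predictors, we then find the minimax estimation rate on every graph. It is set by the volume growth of the graph. On a large binary tree with $\alpha=4/5$ it is $n^{-2/3}+\log p/n$, against $\log p/n$ for Gaussian predictors. A doubly sparse estimator on enlarged neighborhoods attains this rate within a factor $\log n$.

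**MSC2020 subject classifications:** Primary 62J12, 62H22; secondary 62C20.

**Keywords and phrases:** Markov random field, maximal correlation, precision matrix, minimax rate, doubly sparse penalty.

## 1. Introduction

We study a generalized linear model (GLM) whose predictors have a known conditional independence graph $G$. Yu and Liu [23] observed that in a linear model $\beta^0=\Omega\eta$, where $\Omega$ is the precision matrix and $\eta$ is the vector of marginal covariances with the response. For Gaussian predictors $\Omega$ is supported on $G$. Then $\beta^0$ is a sum of vectors supported on the neighborhoods of the marginally correlated predictors. This decomposition led to a node-wise penalty [23], its extension to GLMs [24], and doubly sparse penalties [19, 6].

Li, Xu and Gao [10] analyzed the doubly sparse penalty in GLMs with sub-Gaussian designs. They allow discrete and continuous non-Gaussian graphical models, following [11, 18]. Their derivation of the decomposition needs the linearity condition of [9] and a precision matrix supported on $G$. Neither follows from the Markov property. Their error bounds assume that all neighbors of active predictors are active. This leaves open what the graph of non-Gaussian predictors says about $\beta^0$, and what that information is worth in estimation.

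The closest results concern second moments. Loh and Wainwright [11] found exact zeros in the inverse of an enlarged covariance matrix of a discrete model. Morrison, Baptista and Basor [12] proved approximate sparsity of $\Omega$ for coordinatewise transformations of a Gaussian vector whose precision matrix is close to the identity. For smooth, strongly log-concave Markov fields, covariances decay exponentially, and Gottwald et al. [5] use this to localize score estimation. Inverses of band matrices decay at a known rate [3], but here neither $\Omega$ nor its inverse is banded. Inversion theorems for matrices that merely decay [7] lose in the exponent. None of these results covers the coefficients of a nonlinear GLM.

In this paper we find the sharp decay rate of $\beta^0$ and $\Omega$. We need no condition on the degrees, no parametric form for the design, and no log-concavity. We then show that the coefficients outside the neighborhoods have an unavoidable cost. The minimax rate can be a fractional power of $1/n$, even with one marginally correlated predictor and maximum degree three.

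Section 2 describes the model and two estimators. Section 3 states the results, and Section 4 evaluates them on several graphs. Section 5 discusses what is left open. All proofs are in the Appendix.

**Notation.** Let $\mathcal N_r(A)$ be the set of nodes within graph distance $r$ of $A$, and let $D_k(r)=\max_{|A|\le k}|\mathcal N_r(A)|$. The vector $v_S$ is the restriction of $v$ to $S$, padded with zeros when needed. We write $\|\cdot\|$ for the Euclidean, $L^2$ and operator norms. The maximal correlation $\operatorname{mc}(Z,Z')$ is the supremum of the correlation between square integrable functions of $Z$ and of $Z'$.

## 2. Methodology

We observe $n$ independent copies of $(X,y)$, where $X\in\mathbb R^p$ has mean zero and covariance $\Sigma=\Omega^{-1}$. Given $X$, the response has density $\exp\{y\theta-b(\theta)\}$ with respect to a fixed measure, where $\theta=X^T\beta^0$. Put

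$$\mathcal L_n(\beta)=\frac1n\sum_{i=1}^n\{b(X_i^T\beta)-y_iX_i^T\beta\},\qquad \eta=\operatorname{Cov}(X,y)=E[Xb'(X^T\beta^0)].$$

For Gaussian $X$, Stein's lemma gives $\eta=E[b''(\theta)]\,\Sigma\beta^0$, and hence

$$\operatorname{supp}(\beta^0)\subseteq\mathcal N_1(\operatorname{supp}\eta).\tag{2.1}$$

Without Gaussianity, (2.1) fails already on the chain $1-2-3$. Let $\zeta_1,\zeta_2,\zeta_3$ be independent standard normal, and let $H=\cos\zeta_2-E\cos\zeta_2$ have variance $v$. Take $X=(H+\zeta_1,\zeta_2,H+\zeta_3)$. In the linear model, $\beta^0=(1+v,0,-v)$ gives $\eta=(1+2v,0,0)$.

We therefore use neighborhoods of radius $r$. The first estimator is

$$\widetilde\beta\in\arg\min\{\mathcal L_n(\beta):\ \|\beta\|\le R,\ \operatorname{supp}\beta\subseteq\mathcal N_r(A)\text{ for some }|A|\le k\}.\tag{2.2}$$

It requires $\binom pk$ convex fits. The second is a single convex program, which applies the penalty of [19, 10] to the enlarged neighborhoods:

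$$\widehat\beta\in\arg\min_{\|\beta\|\le R}\{\mathcal L_n(\beta)+\mathcal R(\beta)\},\qquad \mathcal R(\beta)=\min\sum_{j=1}^p\{\lambda_2\|V^{(j)}\|+\lambda_1\|V^{(j)}\|_1\}.\tag{2.3}$$

The inner minimum is over decompositions $\beta=\sum_jV^{(j)}$ with $\operatorname{supp}V^{(j)}\subseteq\mathcal N_r(j)$.

## 3. Theoretical properties

Fix $K\ge3$, $R\ge1$ and $0<\alpha\le1$.

**Assumption 1.** *We have $EX=0$, $\Lambda_{\min}(\Sigma)\ge K^{-2}$, and $E\exp\{(u^TX)^2/K^2\}\le2$ for all unit vectors $u$. The function $b$ is finite on $\mathbb R$, $b''$ is positive and bounded, and $b'''$ is bounded. Moreover $\|\beta^0\|\le R$.*

**Assumption 2.** *The vector $X$ has the global Markov property with respect to $G$, and $\operatorname{mc}(X_S,X_{S^c})\le\alpha$ for every set of nodes $S$.*

**Remark 3.1.** Assumption 1 covers linear and logistic regression. Assumption 2 is a nonlinear version of a bound on the condition number. For Gaussian vectors, maximal and canonical correlations agree. Wielandt's inequality then gives $\alpha=(\kappa-1)/(\kappa+1)$ when the condition number is $\kappa$. Gaussian copula models inherit this value, because Assumption 2 is invariant under one-to-one transformations of the coordinates. For $\alpha=1$ the correlation condition is void.

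Positive constants $c,C$ depend only on $K,\alpha,b,R$. In the linear model $b(\theta)=\theta^2/2$, they do not depend on $R$. Define

$$\rho=\frac{\alpha}{1+\sqrt{1-\alpha^2}},\qquad\text{so that}\qquad\alpha=\frac{2\rho}{1+\rho^2}.$$

The first result replaces (2.1).

**Theorem 3.1.** *Under Assumptions 1–2, let $A\supseteq\operatorname{supp}\eta$. Then $\beta^0$ vanishes on the components of $G$ that do not meet $A$. For all $r\ge0$,*

$$\|\beta^0_{\mathcal N_r(A)^c}\|\le C\rho^{\,r+1}\|\beta^0\|.$$

**Corollary 3.1.** *Let $X$ have unit variances and satisfy Assumption 2 with $\alpha<1$. Then $\|\Omega_{BA}\|\le C\rho^{\operatorname{dist}(A,B)}$ for all sets $A,B$, where $C$ depends only on $\alpha$.*

Both bounds are sharp between any two connected nodes of any graph.

**Proposition 3.1.** *Let $j$ and $v$ be nodes at distance $r$, where $1\le r<\infty$. For every $b$ as in Assumption 1, some model with a smooth positive design density satisfies Assumptions 1–2 and has*

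$$\operatorname{supp}\eta=\{j\},\qquad|\beta^0_v|\ge\rho^r\|\beta^0\|/3,\qquad|\Omega_{jv}|\ge\rho^r/3.$$

*The last inequality also holds after the predictors are standardized.*

We now turn to estimation.

**Assumption 3.** *The vector $\eta$ has at most $k$ nonzero entries, where $1\le k\le p$.*

Let $\mathcal P$ be the class of models satisfying Assumptions 1–3 for the given $G$ and $b$. Put

$$\psi_k=\sup_{r\ge0}\min\Big\{\frac{D_k(r)}n,\ R^2\rho^{2r}\Big\},\qquad\Phi=\frac{k\log(ep/k)}n+\psi_k.$$

When $\psi_k<1$, the term $r=0$ shows that $D_k(0)\le n\psi_k$. In that case let $r_*$ be the largest $r\le p$ with $D_k(r)\le n\psi_k$.

**Theorem 3.2.** *Let $G$ be any graph, and let $k'=\min(k,\lfloor R^2\rfloor)$.*

*(i) Every estimator $\check\beta$ satisfies*

$$\sup_{\mathcal P}E\|\check\beta-\beta^0\|^2\ge c\min\Big\{1,\ \frac{k\log(ep/k)}n+\psi_{k'}\Big\}.$$

*This remains true when $\mathcal P$ is restricted to smooth positive design densities.*

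*(ii) If $\Phi\le c$ and $R^2\le n$, the estimator (2.2) with $r=r_*$ satisfies $\sup_{\mathcal P}E\|\widetilde\beta-\beta^0\|^2\le C\Phi$.*

**Remark 3.2.** Since $\psi_k\le\lceil k/k'\rceil\psi_{k'}$, the two bounds match whenever $k/R^2$ is bounded. Thus $\Phi$ is the minimax rate for all the GLMs above when $k$ is bounded. In the linear model it is the minimax rate for all $k$ when $R^2\asymp k$, the scale at which each marginal covariance can be of order one.

**Theorem 3.3.** *Let $r=r_*$, $d=D_1(r_*)$ and $\Phi'=k\log(ep)/n+\psi_k\log(ed)$. Take*

$$\lambda_1=M\sqrt{\log(ed)/n},\qquad\lambda_2=M\sqrt{\log(ep)/n},$$

*with a suitable constant $M$. Under Assumptions 1–3, if $\Phi'\le c$, then $\|\widehat\beta-\beta^0\|^2\le C\Phi'$ with probability at least $1-1/p$.*

**Remark 3.3.** Here $d,k\le n$, so $\Phi'\le C\Phi\log n$. Unlike the bound in [10], Theorem 3.3 allows active predictors to have inactive neighbors. It also allows all $p$ coefficients to be nonzero when $p\gg n$.

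## 4. Examples

Let $k$ and $R$ be fixed, and let $n$ be large enough that $\Phi\le c$. In the first three examples $\alpha<1$.

**Example 1** (disjoint cliques). For cliques of size $d$, the minimax rate is the familiar group-sparse rate $(d+\log p)/n$.

**Example 2** (grids). For a cubic grid of fixed dimension $m$ with $p\ge n$, the rate is $\{\log p+(\log n)^m\}/n$. On a chain, non-Gaussianity therefore costs only a constant factor.

**Example 3** (trees). For a complete $m$-ary tree with fixed $m\ge2$ and $p\ge n$, we have $D_k(r)\asymp\min(m^r,p)$. The rate is

$$\frac{\log p}n+n^{-\gamma},\qquad\gamma=\frac{\log\rho^{-2}}{\log(m\rho^{-2})}<1.$$

For $m=2$ and $\alpha=4/5$, we get $\rho=1/2$ and $\gamma=2/3$. With Gaussian predictors on the same tree, $\beta^0$ has at most $4k$ nonzero entries and the rate is $\log p/n$.

**Example 4** (no correlation bound). For $\alpha=1$ and any connected graph, the rate is $p/n$. The Markov property and Assumption 1 alone thus give no gain over unstructured regression.

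## 5. Discussion

For non-Gaussian predictors, the neighborhood decomposition holds at radius $r$ with an error of order $\rho^{r+1}$. Balancing this error against the volume of the neighborhoods gives the minimax rate.

Several questions remain. When $k\gg R^2$, our bounds may differ by a factor of order $k/R^2$, and we have not determined the rate there. The least favorable densities are smooth but oscillate on a fine scale. Classes with bounded derivatives or a fixed finite alphabet obey our upper bounds, but may allow faster rates. Finally, our tuning uses $k$, $R$ and $\alpha$, and we have not studied adaptation to them.

## Appendix A: Proofs of main theorems

For $\alpha<1$, put $\kappa=(1+\alpha)/(1-\alpha)$. The first lemma is due to Bradley [1].

**Lemma A.1.** *Under Assumption 2 with $\alpha<1$, let $h_i$ be centered $L^2$ functions of disjoint sets of predictors. For all signs $\varepsilon_i$,*

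$$\Big\|\sum\varepsilon_ih_i\Big\|^2\le\kappa\Big\|\sum h_i\Big\|^2,\qquad\kappa^{-1}\sum\|h_i\|^2\le\Big\|\sum h_i\Big\|^2\le\kappa\sum\|h_i\|^2.$$

*Proof.* Let $h_+$ and $h_-$ be the sums of the $h_i$ with $\varepsilon_i=1$ and $\varepsilon_i=-1$. Both $\|h_+\pm h_-\|^2$ lie between $1-\alpha$ and $1+\alpha$ times $\|h_+\|^2+\|h_-\|^2$. So each is at most $\kappa$ times the other. Averaging over the signs gives the second claim. □

**Lemma A.2.** *Under Assumption 1, there are $c_0,H>0$ depending only on $K$ such that*

$$P(c_0\le|u^TX|\le H,\ |\beta^TX|\le HR)\ge c_0\tag{A.1}$$

*for unit $u$ and $\|\beta\|\le R$. For $\|\beta\|,\|\beta'\|\le R$,*

$$Eb''(X^T\beta)\ge c,\qquad E[X^T(\beta-\beta')\{b'(X^T\beta)-b'(X^T\beta')\}]\ge c\|\beta-\beta'\|^2.\tag{A.2}$$

*Proof.* The Paley–Zygmund and Chebyshev inequalities give (A.1). On that event, $b''(X^T(\beta+tu))\ge\min_{|s|\le3HR}b''(s)$ for $|t|\le2R$. This gives (A.2). □

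### A.1. Proof of Theorem 3.1

Write $f=b'$. Let $U$ be the part of $\theta=X^T\beta^0$ coming from the components that miss $A$. It is independent of $\theta-U$, and $E[Uf(\theta)]=0$. Thus $E[U\{f(\theta)-f(\theta-U)\}]=0$, and (A.2) gives the first claim. The second claim is trivial for $\alpha=1$ or $A=\emptyset$, so we exclude these cases.

Let $L_r$, $0\le r\le m$, be the nonempty sets of nodes at distance exactly $r$ from $A$. Put

$$Z_r=X_{L_r},\qquad U_r=Z_r^T\beta^0_{L_r},\qquad S_r=\sum_{l<r}U_l,\qquad T_r=\sum_{l\ge r}U_l,$$

and let $u_r=\|\beta^0_{L_r}\|$ and $t_r^2=\sum_{l\ge r}u_l^2$. We must show that $t_r\le C\rho^rt_0$.

The sequence $(Z_r)$ is a Markov chain. Composing conditional expectations gives

$$\operatorname{mc}\big((Z_0,\dots,Z_l),(Z_r,\dots,Z_m)\big)\le\alpha^{r-l},\qquad l\le r.\tag{A.3}$$

Since $\eta$ is supported on $A$, we also have $E[U_rf(\theta)]=0$ for $r\ge1$.

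*Step 1: a crude decay rate.* For $r\ge1$, (A.2) and (A.3) give

$$ct_r^2\le E[T_r\{f(\theta)-f(S_r)\}]=-\sum_{l<r}E[T_r\{f(S_{l+1})-f(S_l)\}]\le Ct_r\sum_{l<r}\alpha^{r-l}u_l.$$

By Cauchy–Schwarz, $t_r^2\le C\sum_{l<r}\alpha^{r-l}u_l^2$. Take $1<z\le\alpha^{-1/2}$ and put $M_z=\sum_lz^lu_l^2$. Then

$$\frac z{z-1}(M_z-t_0^2)=\sum_{r\ge1}z^rt_r^2\le C_1M_z,$$

with $C_1$ independent of $z$. Choosing $z-1\le1/(2C_1)$ gives $M_z\le2t_0^2$. Hence

$$t_r^2\le2z^{-r}t_0^2.\tag{A.4}$$

*Step 2: a tridiagonal operator.* As in [11, 8], we enlarge the covariance matrix to include nonlinear functions. Let $\mathcal H_r$ be the space of centered $L^2$ functions of $Z_r$. On $\bigoplus_r\mathcal H_r$, define $\Gamma$ by $\Gamma_{rl}h=E[h\mid Z_r]$. Then $\langle h,\Gamma h\rangle=\|\sum_rh_r\|^2$. By Lemma A.1, $Q=\Gamma^{-1}$ exists and has spectrum in $[\kappa^{-1},\kappa]$.

Let $N$ have blocks $N_{r,r+1}=\Gamma_{r,r+1}$ and zeros elsewhere. The Markov property gives $\Gamma=(I-N)^{-1}+(I-N^*)^{-1}-I$, so

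$$Q=(I-N^*)(I-NN^*)^{-1}(I-N).$$

The middle factor is block diagonal. Therefore $Q$ is block tridiagonal.

Let $\Pi$ be the orthogonal projection onto $\mathcal M=\{h:h_r\perp U_r\text{ for all }r\ge1\}$. Let $\widetilde Q=\Pi Q\Pi$, acting on $\mathcal M$. Write $\widetilde Q=Q_0-Q_1$, where $Q_0\succeq\kappa^{-1}I$ is its block diagonal part.

Let $J$ multiply the $r$th block by $(-1)^r$. Lemma A.1 gives $J\Gamma J\preceq\kappa\Gamma$, and hence $\kappa^{-1}Q\preceq JQJ\preceq\kappa Q$. The operator $J$ commutes with $\Pi$, and $J\widetilde QJ=Q_0+Q_1$. It follows that $-\alpha Q_0\preceq Q_1\preceq\alpha Q_0$. So

$$\widetilde Q=Q_0^{1/2}(I-\alpha F)Q_0^{1/2}$$

for a self-adjoint, block tridiagonal $F$ with $\|F\|\le1$.

We use polynomial approximation as in [3]. With $\mathsf T_i$ the Chebyshev polynomials,

$$(I-\alpha F)^{-1}=\frac{1+\rho^2}{1-\rho^2}\Big(I+2\sum_{i\ge1}\rho^i\mathsf T_i(F)\Big).$$

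Each $\mathsf T_i(F)$ has norm at most one, and its $(r,l)$ block vanishes for $i<|r-l|$. Consequently

$$\|(\widetilde Q^{-1})_{rl}\|\le C\rho^{|r-l|}.\tag{A.5}$$

*Step 3: linearization far from $A$.* Put $g_r=E[f(\theta)\mid Z_r]-Ef(\theta)$ and $a=Qg$. Then $g\in\mathcal M$. Also $\sum_ra_r$ is the orthogonal projection of $f(\theta)$ onto $\mathcal H_0+\dots+\mathcal H_m$. So $\|a_0\|\le Ct_0$ by Lemma A.1.

Fix $r\ge1$, and let $s=\lfloor r/2\rfloor$ and $c_r=Ef'(S_s)\ge c$. We claim that

$$e_r:=\|a_r-c_rU_r\|\le C(t_s+\alpha^{r/4})\,t_r.\tag{A.6}$$

Take a unit vector $h\in\mathcal H_r$ and put $h^\dagger=\sum_l(Qh)_l$. This is a function of $(Z_{r-1},Z_r,Z_{r+1})$, with $\|h^\dagger\|^2\le\kappa$ and $E[h^\dagger\mid Z_l]=h\,1\{l=r\}$. By the Markov property, $E[h^\dagger\mid Z_0,\dots,Z_{r-1}]=0$. Therefore

$$\langle h,a_r\rangle=E[h^\dagger\{f(\theta)-f(S_r)\}]=E[h^\dagger wT_r],\qquad w=\int_0^1f'(S_r+tT_r)\,dt.$$

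Since $E[h^\dagger T_r]=\langle h,U_r\rangle$, a second use of the Markov property gives

$$\langle h,a_r-c_rU_r\rangle=E[h^\dagger T_r\{w-f'(S_s)\}]+E\big[h^\dagger T_r\,E\{f'(S_s)-c_r\mid Z_{r-1}\}\big].$$

We have $|w-f'(S_s)|\le C(|T_s|+|T_r|)$, which has $L^4$ norm at most $Ct_s$. The conditional expectation in the second term is bounded. By (A.3) its $L^2$ norm is at most $C\alpha^{r-s}$, so its $L^4$ norm is at most $C\alpha^{r/4}$. The $L^4$ norm of $T_r$ is at most $Ct_r$. Hölder's inequality now proves (A.6).

*Step 4: the sharp rate.* We have $g=\widetilde Q^{-1}\Pi a$, so $a=Q\widetilde Q^{-1}\Pi a$. Moreover $\|(\Pi a)_l\|\le e_l$ for $l\ge1$. By (A.5), for $r\ge1$,

$$u_r\le C(\|a_r\|+e_r)\le C\rho^rt_0+C\sum_{l\ge1}\rho^{|r-l|}e_l.\tag{A.7}$$

In the linear model, $a_r=U_r$ and $e_r=0$. Then (A.7) finishes the proof with constants free of $R$.

In general, (A.4) and (A.6) give $e_l\le Cq^{2l}t_l$ for a constant $q<1$. Suppose that $t_l\le C\nu^lt_0$ for all $l$, where $\rho\le\nu\le1$. Put $\nu'=\max(\rho,q\nu)<1$. Then

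$$\rho^{|r-l|}e_l\le C\nu'^{\,|r-l|+l}q^lt_0\le C\nu'^{\,r}q^lt_0.$$

So (A.7) gives $u_r\le C\nu'^{\,r}t_0$, and hence $t_r\le C\nu'^{\,r}t_0$. Starting from $\nu=1$, we reach $\nu=\rho$ after a bounded number of repetitions. □

### A.2. Proof of Corollary 3.1

Center $X$. By Lemma A.1, the spectrum of $\Sigma$ lies in $[\kappa^{-1},\kappa]$. For the linear model, the preceding proof needs only such eigenvalue bounds and Assumption 2. Apply it to $\beta^0=\Omega\eta$, where $\eta$ is any unit vector supported on $A$. □

The lower bounds rest on a construction in which Markov fields imitate a Gaussian law that is not Markov to $G$. Hiding information in the fine scale of a continuous variable is an idea used by Shah and Peters [17]. Here it must be done along the whole graph while preserving the value of $\alpha$.

Let $T_j\subseteq\mathcal N_r(j)\setminus A$, for $j\in A$, be disjoint sets. Let $\Sigma^*$ have unit diagonal, entries $\Sigma^*_{jv}=\Sigma^*_{vj}=s_v$ for $v\in T_j$, and zeros elsewhere. Assume that

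$$2|T_j|^{1/2}|s_v|<\rho^r\qquad(v\in T_j).\tag{A.8}$$

The eigenvalues of $\Sigma^*$ lie in $[1/2,3/2]$. Put $P^*=N(0,\Sigma^*)$.

**Lemma A.3.** *Fix $n$. There are random distributions $P_N$ with smooth positive densities such that, as $N\to\infty$:*

*(a) with probability tending to one, $P_N$ satisfies the conditions on $X$ in Assumptions 1–2;*

*(b) $P_N\to P^*$ weakly, in probability;*

*(c) $E[P_N^{\otimes n}]\to(P^*)^{\otimes n}$ in total variation.*

*Proof. Step 1: hidden chains.* For $v\in T_j$, choose a shortest path from $j$ to $v$, of length $\ell\le r$. Define $\rho_v\in[0,\rho)$ by $\rho_v^\ell=2|T_j|^{1/2}|s_v|$. Along this path place $N$ stationary symmetric $\pm1$ Markov chains with one-step correlation $\rho_v$. All chains are independent.

Let $W_u$ be the vector of spins at node $u$. It is uniformly distributed. With respect to the uniform law, $W$ has density

$$\Psi(w)=\prod(1+\rho_vw'w''),$$

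where the product is over consecutive spins $w',w''$ of all chains. The same formula defines $\Psi$ for entries in $[-1,1]$, where it is bounded above and away from zero.

We claim that $\operatorname{mc}(W_S,W_{S^c})<\alpha$ for every $S$. For independent pairs, the maximal correlation of the joint vectors is the largest individual one [22]. So it suffices to treat one chain $w$, split into nonempty parts $I$ and $I^c$. We use a monotonicity argument, as in [13].

Let $\mathsf P=E[E(\cdot\mid w_{I^c})\mid w_I]$. This operator preserves increasing functions, because the chain is ferromagnetic. It also preserves linear functions. Indeed, the conditional mean of a spin is an odd function of at most two spins, and such a function is linear.

Let $\phi$ be a nonconstant eigenfunction with eigenvalue $\mu^2=\operatorname{mc}(w_I,w_{I^c})^2$, and let $L=\sum_{i\in I}w_i$. Scale $\phi$ so that $L\pm\phi$ are increasing. Then $\mathsf P^tL\pm\mu^{2t}\phi$ are increasing for all $t$. But $\mathsf P^tL=O(\mu_0^{2t})$, where $\mu_0$ is the largest canonical correlation. Hence $\mu\le\mu_0$.

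The covariance matrix $(\rho_v^{|i-i'|})$ has condition number at most $(1+\rho_v)^2/(1-\rho_v)^2$. Wielandt's inequality gives $\mu_0\le2\rho_v/(1+\rho_v^2)<\alpha$, which proves the claim.

*Step 2: visible variables.* For $j\in A$ with $T_j\neq\emptyset$, let $Y_j$ be the sum of the first spins of the chains starting at $j$, divided by $\sqrt{N|T_j|}$. For $v\in T_j$, let $Y_v$ be the sum of the last spins of the chains ending at $v$, divided by $\sqrt N$ and negated if $s_v<0$. With independent standard normal $\zeta_u$, put $X^N_u=(Y_u+\zeta_u)/\sqrt2$ at these nodes and $X^N_u=\zeta_u$ elsewhere.

Then $\operatorname{Cov}(X^N)=\Sigma^*$. By the central limit theorem and the Gaussian smoothing, the density $\pi^N$ of $X^N$ converges to that of $P^*$ in $L^1$.

The coordinates in $A$ are independent, and so are those in $A^c$. Each has moment generating function at most $e^{t^2/2}$. Cauchy–Schwarz gives $E\exp(tu^TX^N)\le e^{t^2}$ for unit $u$, and therefore

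$$E\exp\{(u^TX^N)^2/9\}\le(1-4/9)^{-1/2}<2.\tag{A.9}$$

Let $\nu$ be the product of the marginal densities of $X^N$. Then $\pi^N=\nu\bar\Psi$. Here $\bar\Psi(x)$ is the mean of $\Psi$ when its arguments are drawn independently from the laws of $W_u$ given $X^N_u=x_u$.

*Step 3: restoring the Markov property.* Fix $N$, and let $0<\delta<1/2$. Take a smooth $\chi$ with values in $[0,1]$, compactly supported in $(0,1)$ and equal to one on $[\delta,1-\delta]$. For each node $u$ and integer $i\ge0$, draw $\omega_{u,i}$ independently from the law of $W_u$ given $X^N_u=i\delta$. Let $h_u$ be the odd function with

$$h_u(x)=\chi(x/\delta-i)\,\omega_{u,i}\qquad\text{for }i\delta\le x<(i+1)\delta.$$

Write $h(x)=(h_u(x_u))_u$, and put $\pi_h(x)=\nu(x)\Psi(h(x))/z_h$, where $z_h$ normalizes. This density is smooth, positive and even. It factorizes over the edges of $G$, so it has the global Markov property.

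Let $\delta\to0$, and draw $x_1,\dots,x_m$ independently from $\nu$. With probability tending to one, for each $u$ the numbers $|x_{iu}|$ fall in distinct cells, at points where $\chi=1$. For such points the vectors $h_u(x_{iu})$ are independent. By symmetry and continuity, their laws approach those of $W_u$ given $X^N_u=x_{iu}$. Hence, for every $m$,

$$E\prod_{i\le m}\Psi(h(x_i))\to\prod_{i\le m}\bar\Psi(x_i)\quad\text{boundedly and in }\nu^{\otimes m}\text{-measure}.\tag{A.10}$$

The cases $m=1,2$ show that $\int F\,\Psi(h)\,\nu\to\int F\pi^N$ in mean square for each $F\in L^1(\nu)$. In particular $z_h\to1$, and $\pi_h$ converges to $\pi^N$ weakly and in covariance, in probability. The case $m=n$ then gives $E[\pi_h^{\otimes n}]\to(\pi^N)^{\otimes n}$ in total variation.

The functions $\exp\{(u^Tx)^2/9\}$ with $\|u\|=1$ are bounded in $L^2(\nu)$ and continuous in $u$. They therefore form a compact subset of $L^1(\nu)$. Since $\Psi(h)/z_h$ is bounded, their integrals converge uniformly. By (A.9), $\pi_h$ satisfies the design conditions of Assumption 1 with probability tending to one.

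*Step 4: the maximal correlation.* Let $X\sim\pi_h$ and $W'=h(X)$. Given $W'$, the coordinates $X_u$ are independent, and the law of $X_u$ depends only on $W'_u$. Thus $\operatorname{mc}(X_S,X_{S^c})\le\operatorname{mc}(W'_S,W'_{S^c})$.

The argument for (A.10) also applies to $\Psi$ times the indicator of any fixed sign vector. So the law of $W'$ tends to that of $W$ in total variation, in probability. In addition, $(W'_S,W'_{S^c})$ has a density with respect to the product of its marginals, bounded uniformly in $\delta$.

Let $\phi(W'_S)$ and $\phi'(W'_{S^c})$ be centered with unit variance. By the density bound and Cauchy–Schwarz, the event that $W'$ is not a sign vector contributes $o(1)$ to $E[\phi\phi']$. On sign vectors $\phi$ and $\phi'$ are uniformly bounded, because $W$ has full support. As functions of $W$, they have mean $o(1)$ and second moment at most $1+o(1)$. Hence, uniformly in $\phi$ and $\phi'$,

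$$E[\phi\phi']\le\operatorname{mc}(W_S,W_{S^c})+o(1).$$

By Step 1, Assumption 2 holds with probability tending to one. Taking $P_N=\pi_h$, with $\delta=\delta_N\to0$ fast enough, proves the lemma. □

**Lemma A.4.** *Suppose also that $\|\beta^*\|<R$ and that $\Sigma^*\beta^*$ has at most $k$ nonzero entries. There are vectors $\beta_N\to\beta^*$ in probability such that, with probability tending to one, $(P_N,\beta_N)\in\mathcal P$ and its vector $\eta$ has the support of $\Sigma^*\beta^*$. For a bounded estimator, the maximal risk over the smooth positive designs in $\mathcal P$ is at least its risk at $(P^*,\beta^*)$.*

*Proof.* By Stein's lemma, the marginal covariance $\eta^*$ at $(P^*,\beta^*)$ is a positive multiple of $\Sigma^*\beta^*$. Consider the convex functions

$$\beta\mapsto\int b(x^T\beta)\,dP_N-\beta^T\eta^*.$$

As $b$ grows at most quadratically, (a) and (b) show that they converge pointwise in probability. The limit has the unique minimizer $\beta^*$. For convex functions, pointwise convergence in probability is uniform on compact sets [15]. So, with probability tending to one, they have minimizers $\beta_N\to\beta^*$. The first-order condition says that $(P_N,\beta_N)$ has marginal covariance exactly $\eta^*$.

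Replacing $\beta_N$ by $\beta^*$ changes the law of the sample by a Kullback–Leibler divergence of at most $Cn\|\beta_N-\beta^*\|^2$. By (c), the average law of the sample therefore converges in total variation to its law at $(P^*,\beta^*)$. The last claim follows because the loss is bounded. □

### A.3. Proof of Proposition 3.1

Take $A=\{j\}$, $T_j=\{v\}$ and $s_v=s=0.45\rho^r$. Let $\beta^*_j=1/2$ and $\beta^*_v=-s/2$, with zeros elsewhere. Then $\Sigma^*\beta^*$ has support $\{j\}$. Both $|\beta_v^*|/\|\beta^*\|=s/\sqrt{1+s^2}$ and $|(\Sigma^{*-1})_{jv}|=s/(1-s^2)$ exceed $\rho^r/3$. Apply Lemmas A.3 and A.4, noting that the covariance of $P_N$ tends to $\Sigma^*$. □

The upper bounds use a standard form of restricted strong convexity (compare [14]). Write $w(\mathcal T)=E\sup_{v\in\mathcal T}|g^Tv|$, where $g\sim N(0,I_p)$.

**Lemma A.5.** *Under Assumption 1, let $\|\bar\beta\|\le R$ and $\|\bar\beta-\beta^0\|\le1$. Let $\mathcal T$ be a subset of the unit ball, and let $x\ge1$ satisfy $\epsilon^2:=\{w(\mathcal T)^2+x\}/n\le c$. With probability at least $1-2e^{-x}$,*

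$$\sup_{v\in\mathcal T}|v^T\nabla\mathcal L_n(\bar\beta)|\le C(\|\bar\beta-\beta^0\|+\epsilon),\tag{A.11}$$

*and, whenever $\Delta/\|\Delta\|\in\mathcal T$ and $\|\Delta\|\le2R$,*

$$\mathcal E(\Delta):=\mathcal L_n(\bar\beta+\Delta)-\mathcal L_n(\bar\beta)-\Delta^T\nabla\mathcal L_n(\bar\beta)\ge c\|\Delta\|^2.\tag{A.12}$$

*Proof.* Put $\xi=b'(X^T\bar\beta)-y$. Since $b''$ is bounded, $Z=(X,\xi)$ has sub-Gaussian norm at most $C$. Also $|E[\xi v^TX]|\le C\|\bar\beta-\beta^0\|$ on $\mathcal T$.

We use [4, Theorem 5.5] together with the majorizing measure theorem. For such a vector $Z$ and a set $\mathcal T'$ of radius at most 2, they give, with probability at least $1-e^{-x}$,

$$\sup_{t\in\mathcal T'}\Big|\frac1n\sum_i(t^TZ_i)^2-E(t^TZ)^2\Big|\le C(\epsilon'+\epsilon'^2),\qquad\epsilon'^2=\frac{w(\mathcal T')^2+x}n.$$

Taking $\mathcal T'=\mathcal T\times\{\pm1\}$ and polarizing gives (A.11).

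Next, let $\varphi$ be Lipschitz with $1\{c_0\le|s|\le H\}\le\varphi(s)\le1\{c_0/2\le|s|\le2H\}$. For unit $v\in\mathcal T$, the average

$$\frac1n\sum_i\varphi(v^TX_i)\,1\{|X_i^T\bar\beta|\le HR\}$$

has mean at least $c_0$, by (A.1). Symmetrization, contraction and Talagrand's comparison inequality [21, Section 8.6] bound its expected uniform deviation by $Cw(\mathcal T)/\sqrt n$. By the bounded differences inequality, it exceeds $c_0/2$ for all such $v$ with probability at least $1-e^{-x}$. Every observation that contributes has $|X_i^T(\bar\beta+tv)|\le5HR$ for $0\le t\le2R$. Taylor's formula gives (A.12). □

### A.4. Proof of Theorem 3.2

*(i)* We may assume that $\|\check\beta\|\le R$. By Lemma A.4, it suffices to bound the risk over the Gaussian models $(P^*,\beta^*)$. Between two of these, the Kullback–Leibler divergence of the samples is at most

$$Cn\big(\|\Sigma^*-\Sigma^{*\prime}\|_F^2+\|\beta^*-\beta^{*\prime}\|^2\big).\tag{A.13}$$

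First take $\Sigma^*=I$ and $k$-sparse $\beta^*$. The usual packing argument for sparse vectors [16, 20] needs only (A.13). It gives the lower bound $c\min\{1,k\log(ep/k)/n\}$.

Next fix $r\ge1$, and choose $|A|\le k'$ with $|\mathcal N_r(A)|=D_{k'}(r)$. Let $m=|\mathcal N_r(A)\setminus A|$, and suppose $m>0$. Partition these $m$ nodes into sets $T_j\subseteq\mathcal N_r(j)$, $j\in A$. For a small constant $c_1<1/16$, put

$$\epsilon^2=c_1\min\{1/n,\ R^2\rho^{2r}/m\},\qquad a_j=\tfrac12\max\{1,\ R\sqrt{|T_j|/m}\}.$$

For $\sigma\in\{\pm1\}^m$, $j\in A$ and $v\in T_j$, set

$$s_v=\sigma_v\epsilon/a_j,\qquad\beta^*_j=a_j,\qquad\beta^*_v=-\sigma_v\epsilon,$$

and let the other coefficients be zero.

These models meet the conditions of Lemma A.4. First, $2|T_j|^{1/2}|s_v|\le4\sqrt{c_1}\rho^r$, so (A.8) holds. Second, $\|\beta^*\|^2\le(k'+R^2)/4+c_1R^2<R^2$. Third, $(\Sigma^*\beta^*)_v=\beta_v^*+s_va_j=0$, so $\Sigma^*\beta^*$ is supported on $A$.

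Since $a_j\ge1/2$, changing one sign gives a divergence of at most $Cn\epsilon^2\le1/2$ in (A.13). Assouad's lemma [20, Theorem 2.12] yields a risk of at least

$$cm\epsilon^2\ge c\min\{m/n,\ R^2\rho^{2r}\}.$$

Now $D_{k'}(r)\le m+k$, and the first lower bound covers the term $k/n$. Taking the supremum over $r$ proves (i).

*(ii)* Let $A=\operatorname{supp}\eta$, $S=\mathcal N_{r_*}(A)$ and $\bar\beta=\beta^0_S$. If $r_*<p$, then $D_k(r_*+1)>n\psi_k$, which forces $R^2\rho^{2(r_*+1)}\le\psi_k$. If $r_*=p$, then $S$ contains every component that meets $A$. In both cases, Theorem 3.1 and the choice of $r_*$ give

$$\|\bar\beta-\beta^0\|^2\le C\psi_k,\qquad|S|\le n\psi_k.\tag{A.14}$$

Let $\mathcal T$ consist of the unit vectors supported on $S\cup\mathcal N_{r_*}(A')$ for some $|A'|=k$. It lies in $\binom pk$ subspaces of dimension at most $2n\psi_k$, so $w(\mathcal T)^2\le Cn\Phi$.

The vector $\bar\beta$ is feasible in (2.2). Hence $\Delta=\widetilde\beta-\bar\beta$ satisfies $\mathcal E(\Delta)\le|\Delta^T\nabla\mathcal L_n(\bar\beta)|$. For $1\le x\le cn$, Lemma A.5 and (A.14) give

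$$P\{\|\widetilde\beta-\beta^0\|^2>C(\Phi+x/n)\}\le2e^{-x}.$$

Integrate this bound. The remaining tail contributes at most $8R^2e^{-cn}\le C/n\le C\Phi$. □

### A.5. Proof of Theorem 3.3

Let $\|\beta\|_G=\min\sum_j\|V^{(j)}\|$, over the decompositions in (2.3). In any decomposition, replace $V_i^{(j)}$ by $\beta_i|V_i^{(j)}|/\sum_l|V_i^{(l)}|$, with $0/0=0$. No entry grows in absolute value, and the $\ell_1$ norms then sum to $\|\beta\|_1$. Thus $\mathcal R=\lambda_1\|\cdot\|_1+\lambda_2\|\cdot\|_G$.

Keep $A$, $S$ and $\bar\beta$ as in (A.14). Put $S'=\mathcal N_{3r_*}(A)$, so that $|S'|\le kd^3$. No set $\mathcal N_{r_*}(j)$ meets both $S$ and $S'^c$. Hence $\|v\|_G\ge\|v_S\|_G+\|v_{S'^c}\|_G$. Also $\|v_S\|_G\le\sqrt k\|v\|$ and $\|v_S\|_1\le\sqrt{|S|}\|v\|$. With $B(v)=\lambda_1\|v_{S^c}\|_1+\lambda_2\|v_{S'^c}\|_G$, it follows that

$$\mathcal R(\bar\beta+v)-\mathcal R(\bar\beta)\ge B(v)-2M\sqrt{\Phi'}\,\|v\|.\tag{A.15}$$

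Let $\mathcal T=\{v:\|v\|\le1,\ B(v)\le4M\sqrt{\Phi'}\}$. To bound its width we use soft thresholding, as is done for disjoint groups in [2]. Let $\check g$ be $g$ soft-thresholded at $\tau=\sqrt{6\log(ed)}$. Then $E\check g_i^2\le e^{-\tau^2/2}\le d^{-3}$. For $v\in\mathcal T$,

$$|g^Tv|\le\|g_S\|+\tau\|v_{S^c}\|_1+\|\check g_{S'}\|+\|v_{S'^c}\|_G\max_j\|\check g_{\mathcal N_{r_*}(j)}\|.$$

We have $E\|\check g_{S'}\|\le\sqrt k$. By Gaussian concentration, the maximum has mean at most $1+\sqrt{2\log p}$. Hence $w(\mathcal T)\le C\sqrt{n\Phi'}$, with $C$ independent of $M$.

Apply Lemma A.5 with $x=n\Phi'$, for which $2e^{-x}\le1/p$. Choose $M$ so that the right side of (A.11) is at most $M\sqrt{\Phi'}$. By homogeneity, $\Delta=\widehat\beta-\bar\beta$ satisfies

$$|\Delta^T\nabla\mathcal L_n(\bar\beta)|\le M\sqrt{\Phi'}\,\|\Delta\|+B(\Delta)/4.$$

The optimality of $\widehat\beta$ and (A.15) now give

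$$\mathcal E(\Delta)+\tfrac34B(\Delta)\le3M\sqrt{\Phi'}\,\|\Delta\|.$$

Since $\mathcal E\ge0$, either $\Delta=0$ or $\Delta/\|\Delta\|\in\mathcal T$. Then (A.12) gives $\|\Delta\|\le C\sqrt{\Phi'}$, and (A.14) completes the proof. □
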